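# Implicit Regularization of Discrete AdaDelta: Initial Signs and a Few Unpenalized Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete full-batch AdaDelta algorithm, with its standard initialization, as the numerical stability term tends to zero. The learning rate need not be small. For every decay coefficient $\rho\in[1/2,1)$ and every twice continuously differentiable loss, we prove that the iterates converge, for as long as a nondegeneracy condition holds, to a flow in which a partial derivative that reaches zero stays zero. The threshold $1/2$ is sharp. For linear predictors on almost every separable dataset, with the exponential or the logistic loss, we then determine the implicit regularization. On $n$ training points, all but at most $n-1$ weights of the limit classifier have the same magnitude, and they have the signs of the *initial* negative gradient. The remaining weights are optimized with no penalty. On an isotropic Gaussian mixture, this classifier has test error tending to $1/2$, while the Euclidean and the $\infty$-norm maximum margin classifiers have test errors tending to $0$.

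## 1 Introduction

An overparameterized classifier can fit its training data in many ways, and the training algorithm decides which of them is used. Gradient descent selects the maximum Euclidean margin for linear predictors (Soudry et al., 2018). For homogeneous networks, gradient flow selects a Karush-Kuhn-Tucker point of the corresponding problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Adaptive algorithms may select differently and generalize worse (Wilson et al., 2017).

Englert, Lazić, and Semler (2024) investigated this issue for AdaDelta (Zeiler, 2012). They derived a flow by sending $1-\rho$ to zero together with the learning rate. Building on Wang et al. (2021), they concluded that it regularizes like gradient flow, and they left the discrete algorithm open. In the standard setting, where the two stability terms are equal and both running averages start at zero, their Lemma 5 shows that their flow *is* gradient flow. The algorithm in use behaves differently. With the PyTorch defaults $\rho=0.9$, $\eta=1$, $\varepsilon=10^{-6}$, its first step is about $0.003$ times the sign of the negative gradient.

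For Adam, the analogous discrepancy was resolved by neglecting the stability term, which reveals a bias towards the $\infty$-norm margin (Zhang, Zou, and Cao, 2024). For AdaDelta we cannot set $\varepsilon=0$, because the algorithm would never move. We therefore ask:

*Which classifier does AdaDelta select when its stability term is small?*

**Our contributions.** We answer this question by taking a singular limit of the discrete algorithm. Specifically:

- we identify the limit, which evolves over $((1-\rho)\eta^2\varepsilon)^{-1/3}$ steps per unit of time, and prove convergence to it for smooth and possibly non-convex losses (Theorem 2);
- we construct a Lyapunov function for the limit, and use it to determine the selected linear classifier and the exact rate of the loss, without any assumption on the trajectory (Theorem 3);
- we show that the effect is long-lived for positive $\varepsilon$: for every $M$ there are two points in the plane on which the normalized margin is at most $1/M$ of the optimum from step $\varepsilon^{-1/2}$ to step $\varepsilon^{-M}$ (Theorem 13);
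- we show that the selected classifier can be no better than guessing on a distribution where the classifiers selected by gradient descent and by Adam are asymptotically perfect (Theorem 15).

**Further related work.** Wilson et al. (2017) showed that AdaGrad, RMSProp, and Adam follow the sign of the initial gradient in least squares problems for which a multiple of that sign vector interpolates the data. Their conclusion is the closest to ours, but their hypothesis fails for generic data. Ma, Wu, and E (2022) distinguished the continuous limits of RMSProp and Adam with fixed decay coefficients from those with coefficients tending to $1$. For these algorithms, the former limit is sign gradient flow. Bock and Weiß (2021) proved local convergence of AdaDelta near a minimum.

Fan and Szepesvári (2026) quantified how Adam with a small stability term passes from the $\infty$-norm margin to the Euclidean one. Gronich and Vardi (2026a) extended the $\infty$-norm bias to smooth homogeneous networks, assuming directional convergence. Trajectory-dependent biases are known for AdaGrad (Qian and Qian, 2019) and for Adam with slowly decaying learning rates (Gronich and Vardi, 2026b). In both cases the regularizer is a weighted Euclidean norm. The one we find is not a norm.

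## 2 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$, $v_J$ for a subvector, $Z_{S,J}$ for a submatrix, and $\|\cdot\|$ for the Euclidean norm. Arithmetic on vectors is component-wise. For a probability vector $q$, we write $\operatorname{Var}_q(x)=\sum_iq_ix_i^2-\langle q,x\rangle^2$. The letter $A$ stands for positive constants that may change between occurrences, and $\asymp$ means equality up to such factors. For a loss $\mathcal L$, we put
$$G=-\nabla\mathcal L,\qquad H=\nabla^2\mathcal L,\qquad J(w)=\{j: G_j(w)=0\}.$$

**Procedure 1** *Discrete AdaDelta.* The hyperparameters are $\rho\in(0,1)$ and $\eta,\varepsilon>0$. Starting from $w_0\in\mathbb R^p$ and $g_0=h_0=0$:
$$\begin{aligned}
g_{k+1}&=\rho g_k+(1-\rho)G(w_k)^2, &\Delta_{k+1}&=\sqrt{\frac{\varepsilon+h_k}{\varepsilon+g_{k+1}}}\,G(w_k),\\
h_{k+1}&=\rho h_k+(1-\rho)\Delta_{k+1}^2, &w_{k+1}&=w_k+\eta\Delta_{k+1}.
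\end{aligned}$$

**The limit of small stability terms.** We fix $\rho$, $\mathcal L$, and $w_0$, keep $\eta$ bounded above, and let $\varepsilon/\eta\to0$. This includes the original algorithm, where $\eta=1$. The unit of time is
$$\tau=\big((1-\rho)\eta^2\varepsilon\big)^{1/3}.$$
Both $\tau$ and $\varepsilon/\tau$ tend to $0$. Asymptotic statements about the iterates refer to this limit, and $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(1/\tau)$.

**Regular points.** We call $w$ *regular* if $H_{J,J}(w)$ is positive definite for $J=J(w)$. This is vacuous when no partial derivative vanishes. The set $U$ of regular points is open, because $J(w')\subseteq J(w)$ for all $w'$ near $w$.

**Assumption 1.** *The loss $\mathcal L\colon\mathbb R^p\to[0,\infty)$ is $C^2$, and $w_0$ is regular.*

This admits networks of any depth with smooth activations.

**Process 2** *Sticky flow.* A *state* consists of a point $w\in U$ and *gains* $C_j\in[0,\infty)$ for $j\notin J(w)$. A sticky flow from a state is a continuous path $w\colon[0,T)\to U$ starting there, such that the set $J(w(t))$ is nondecreasing in $t$ and, while $j\notin J(w(t))$,
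$$w_j'=\sqrt{C_j}\,\operatorname{sgn}(G_j)\,|G_j|^\rho,\qquad C_j'=|G_j|^{-2\rho}.\tag{1}$$

Thus the coordinates in $J(w(t))$ move in whatever way keeps their partial derivatives at zero. In particular, no partial derivative ever changes sign. A *phase* is a maximal interval on which $J(w(t))$ is constant, and there are at most $p+1$ phases.

**Proposition 1.** *From every state there is a unique maximal sticky flow. It is defined for all time if it stays in a closed set $K\subseteq U$ on which $G$ is bounded and*
$$\langle v,Hv\rangle\ge\|v\|^2/A-A\Big(\sum\nolimits_j|G_jv_j|\Big)^2\quad\text{for all }v.\tag{2}$$
*Every compact $K\subseteq U$ has these properties.*

*Proof.* Let $J$ be the zero set at the starting point and $I$ its complement. By the implicit function theorem, $G_J=0$ is locally equivalent to $w_J=\psi(w_I)$ for a $C^1$ map $\psi$. For a short time, a sticky flow is therefore the same as a solution of the ordinary differential equation (1) in $(w_I,C_I)$. A solution exists by Peano's theorem. Every solution has $C_j(t)\ge t/A$, so the relevant Lipschitz constant is $O(t^{-1/2})$. This is integrable, and Grönwall's inequality gives uniqueness.

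Within a phase, let $E=-\frac{d}{dt}\mathcal L=\sum_j|G_jw'_j|=\sum_{j\in I}\sqrt{C_j}|G_j|^{1+\rho}$. Since $G_J'=0$,
$$E'=-(1+\rho)\langle w',Hw'\rangle+\sum_{j\in I}\frac{|G_j|^{1-\rho}}{2\sqrt{C_j}}.$$
Suppose the flow stays in $K$ and ends at a time $T<\infty$. Near $T$, eq. (2) gives $E'\le-\|w'\|^2/A+AE^2+A$. As $\mathcal L\ge0$, the function $E$ is integrable, so it is bounded by Grönwall's inequality. Then $\|w'\|^2$ is integrable, and $w(t)$ has a limit $w(T)\in K$. The gains of all $j\notin J(w(T))$ have finite limits. Hence the flow extends beyond $T$, a contradiction.

If (2) failed on a compact $K$ for every $A$, taking limits would give $w\in K$ and a unit vector $v$ supported on $J(w)$ with $\langle v,Hv\rangle\le0$. This contradicts regularity. □

**Linear classification.** For a dataset $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i\in[n]$, let $Z$ be the matrix with rows $z_i=y_ix_i$.

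**Assumption 2.** *We have $\mathcal L(w)=\sum_i\ell(\langle z_i,w\rangle)$, where $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$, and:*

*(i) $Zw>0$ for some $w$;*

*(ii) every square submatrix of $Z$ is nonsingular;*

*(iii) the matrix $[\,Z_{S,J},\ Z_{S,J^c}\,s,\ \mathbf 1\,]$ is nonsingular whenever $J\subsetneq[p]$, $|S|=|J|+2$, and $s\in\{\pm1\}^{J^c}$.*

Parts (ii) and (iii) exclude the zero sets of finitely many nonzero polynomials, so they hold for almost every dataset. By part (ii), every submatrix of $Z$ has full rank.

## 3 Main results

Our first theorem says that the sticky flow is the limit of the discrete algorithm.

**Theorem 2.** *Let $\rho\in[1/2,1)$. Under Assumption 1, let $w\colon[0,T_{\max})\to U$ be the maximal sticky flow from $w_0$ with zero gains. For every $T<T_{\max}$, the iterates of Procedure 1 satisfy*
$$\lim_{\varepsilon/\eta\to0}\ \max_{k\le T/\tau}\|w_k-w(k\tau)\|=0.$$

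Our second theorem determines the implicit regularization. Let $k(\alpha)$ be the first step with $\mathcal L(w_k)\le\alpha$.

**Theorem 3.** *Let $\rho\in[1/2,1)$. Under Assumption 2, for every $w_0$ there is a set $J\subsetneq[p]$ with $|J|\le n-1$ such that the problem*
$$\text{maximize: }\min_{i\in[n]}\langle z_i,u\rangle\qquad\text{subject to: }|u_j|\le1\text{ for all }j\notin J\tag{3}$$
*has a unique solution $u$, with value $\gamma>0$, and the following hold.*

*(i) The iterates converge in direction to $u$, and the loss decreases geometrically:*
$$\lim_{\alpha\to0}\lim_{\varepsilon/\eta\to0}\frac{w_{k(\alpha)}}{\log(1/\alpha)}=\frac u\gamma,\qquad\lim_{\alpha\to0}\lim_{\varepsilon/\eta\to0}\frac{\tau\,k(\alpha)}{\log(1/\alpha)}=\Big(\frac{2\rho}{\gamma^2}\Big)^{1/3}.$$

*(ii) For all $j\notin J$ we have $u_j=\operatorname{sgn}G_j(w_0)\in\{\pm1\}$.*

*(iii) Some probability vector $q$, supported on $\{i:\langle z_i,u\rangle=\gamma\}$, satisfies $G_j(w_0)\,(Z^\top q)_j\ge0$ for all $j$.*

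**Remark 4.** The set $J$ is determined by the sticky flow: it consists of the coordinates for which $G_j/\mathcal L\to0$. With $J=\emptyset$, problem (3) would be $\infty$-norm margin maximization. The weights in $J$ are unconstrained, and Section 4 shows that they can dominate the classifier. When $p\gg n$, almost all the weights are decided by the first gradient.

We prove Theorem 2 in Lemmas 5 to 8, and Theorem 3 in Lemmas 9 to 12. Only Lemma 8 needs $\rho\ge1/2$.

The first lemma contains the change of variables behind the gains. For one coordinate $j$, whose index we omit, let
$$G_k=G_j(w_k),\quad d_k=w_{k+1}-w_k,\quad a_k=\varepsilon+h_k,\quad b_k=\varepsilon+g_k,\quad r_k=\frac{b_k}{b_{k+1}},\quad C_k=\frac{\eta^2a_k}{\tau^2b_k^\rho}.$$
Let $\varphi(r)=r^\rho(1+\rho-\rho r)$. This function attains its maximum $1$ at $r=1$.

**Lemma 5.** *For all $k\ge0$,*
$$C_{k+1}=\varphi(r_k)\,C_k+\frac{\tau}{b_{k+1}^\rho}\Big(1-\frac{a_k}{b_{k+1}}\Big),\qquad d_k=\tau\sqrt{\frac{C_kb_k^\rho}{b_{k+1}}}\;G_k,\tag{4}$$
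$$|d_k|\le\tau\sqrt{2C_k}\,|G_k|^\rho\le2\eta\,\min\Big\{\varepsilon(k+1),\ \max_{i\le k}b_i\Big\}^{(1-\rho)/2}|G_k|^\rho.\tag{5}$$

*Proof.* Procedure 1 gives
$$b_{k+1}=\rho b_k+(1-\rho)(\varepsilon+G_k^2),\qquad a_{k+1}=\rho a_k+(1-\rho)(\varepsilon+a_kG_k^2/b_{k+1}).$$
In particular $a_{k+1}\le2a_k$. Eliminating $G_k^2$ yields
$$a_{k+1}=(1+\rho-\rho r_k)a_k+(1-\rho)\varepsilon(1-a_k/b_{k+1}),$$
which is the recursion in (4). The formula for $d_k$ is the update rule. The first inequality in (5) follows from $r_k\le1/\rho$, $b_{k+1}\ge(1-\rho)G_k^2$, and $\rho^{-\rho}(1-\rho)^{\rho-1}\le2$.

For the second inequality, put $c_k=a_k/b_k^\rho$, so that $c_0=\varepsilon^{1-\rho}$. Suppose $c_{k+1}>c_k$. By (4) we have $a_k<b_{k+1}$, hence $c_{k+1}<2b_{k+1}^{1-\rho}$, and so
$$c_{k+1}-c_k\le(1-\rho)\varepsilon b_{k+1}^{-\rho}\le(1-\rho)\varepsilon\,(2/c_{k+1})^{\rho/(1-\rho)}.$$
By convexity, $c_k^{1/(1-\rho)}$ grows by at most $2^{\rho/(1-\rho)}\varepsilon$ in a step. Therefore $c_k$ is at most both $2(\max_{i\le k}b_i)^{1-\rho}$ and $2(\varepsilon(k+1))^{1-\rho}$. □

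The learning rate is not assumed small, so the loss may increase at some steps. The next lemma shows that these increases are negligible. We call a run $w_0,\dots,w_N$ *short* if $N\le\tau^{-1}\log^2\tau$ and it lies in a fixed convex set on which $G$ and $H$ are bounded.

**Lemma 6.** *In a short run, the vectors $d_k=w_{k+1}-w_k$ satisfy*
$$\max_{k\le N}\|d_k\|=\widetilde O(\tau^{1-\rho}),\qquad Q:=\sum_{k<N}\|d_k\|^2=\widetilde O(\tau^{(1-\rho)/2}),\qquad\sum_{k<N}\langle G(w_k),d_k\rangle\le\mathcal L(w_0)+AQ.$$

*Proof.* The third bound follows from Taylor's theorem and $\mathcal L\ge0$. By (5), each coordinate obeys $|d_k|\le\zeta^{1-\rho}|G_k|^\rho$ with $\zeta=\widetilde O(\tau)$, which gives the first bound.

Let $\theta=\tau^{(1-\rho)/2}$. If $|d_k|\le\theta|G_k|$, then $d_k^2\le\theta G_kd_k$. Otherwise $|d_k|\le\zeta^{1-\rho}(|d_k|/\theta)^\rho$, that is, $d_k^2\le\zeta^2\tau^{-\rho}$. Summing gives $Q\le\theta(\mathcal L(w_0)+AQ)+pN\zeta^2\tau^{-\rho}$, and the second bound follows. □

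Since the steps tend to zero, a run stopped on leaving a set remains in a slightly larger one. We use this without further comment.

Next we show that a coordinate obeys (1) while its partial derivative is not too small. Let $k_0=\lceil\log^2\tau\rceil$.

**Lemma 7.** *We have $\max_{k\le k_0}\|w_k-w_0\|\to0$, and $C_{k_0,j}\to0$ for all $j\notin J(w_0)$.*

*Moreover, consider a short run and $\sigma\ge\tau^{(1-\rho)/10}$ with $N\varepsilon/\sigma^2\to0$. If $k_0\le l\le k\le N$ and a coordinate has $|G_i|\ge\sigma$ for all $l\le i\le k$, then, uniformly in $l$ and $k$,*
$$C_k=(1+o(1))\Big(C_l+\tau\sum_{i=l}^{k-1}|G_i|^{-2\rho}\Big),\qquad d_k=(1+o(1))\,\tau\sqrt{C_k}\operatorname{sgn}(G_k)|G_k|^\rho.$$

The condition $N\varepsilon/\sigma^2\to0$ holds if $\sigma$ is constant and $N\tau$ is bounded. It also holds whenever $\eta$ is constant.

*Proof.* The first $k_0$ steps have total length $\widetilde O(\tau^{1-\rho})$. If $G_j(w_0)\ne0$, it follows that $b_k\ge1/A$ for $1\le k\le k_0$. Then $a_1\le2\varepsilon$ gives $C_1=O(\tau)$, and (4) gives $C_{k_0}=O(\tau k_0)$.

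For the second part, let $e_i=g_i-G_i^2$. Then $e_{i+1}=\rho e_i+G_i^2-G_{i+1}^2$, so Young's convolution inequality and Lemma 6 give
$$\sum_{i=k_0}^Ne_i^2\le A(\rho^{2k_0}+Q)=o(\sigma^4).$$
For $l\le i\le k$, both $b_i=G_i^2+\varepsilon+e_i$ and $b_{i+1}=G_i^2+\varepsilon+\rho e_i$ are therefore $(1+o(1))G_i^2$. This proves the formula for $d_k$, and shows that $r_i=1+O(|e_i|/\sigma^2)$. We can rewrite (4) as
$$C_{i+1}=\Big(\varphi(r_i)-\frac{(1-\rho)r_i^\rho\varepsilon}{b_{i+1}}\Big)C_i+\tau b_{i+1}^{-\rho}.$$
Since $\varphi'(1)=0$, the multiplier is $1-O(e_i^2/\sigma^4+\varepsilon/\sigma^2)$. Every product of consecutive multipliers is thus $1-o(1)$, which proves the formula for $C_k$. □

It remains to control the coordinates whose partial derivatives vanish. If a partial derivative left zero at bounded speed, it would acquire a gain of at least a constant times $\int_0t^{-2\rho}dt$, which is infinite. The difficulty is that several such coordinates may interact at unbounded speeds. We handle this by induction on their number.

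Fix a sequence of hyperparameters tending to the limit. We say that indices $l$, one for each member of the sequence, *approach* a state $(w_*,C_*)$ if:

- $k_0\le l=O(1/\tau)$, and the iterates up to step $l$ are uniformly bounded;
- $w_l\to w_*$, and $C_{l,j}\to C_{*,j}$ for all $j\notin J(w_*)$.

We say that the runs *track* the flow $w$ from that state for time $t$ if $\max_{i\le t/\tau}\|w_{l+i}-w(i\tau)\|\to0$. In that case, by Lemma 7, the gains of all $j\notin J(w(t))$ also converge uniformly to those of the flow.

**Lemma 8.** *Let $\rho\ge1/2$. If indices $l$ approach a state, then the runs track the maximal sticky flow $w$ from that state for every time $t$ in its domain.*

*Proof.* We use strong induction on $\kappa=|J(w(t))|$, for all sequences of hyperparameters and all states at once.

It suffices to show that, from any approached state with at most $\kappa$ vanishing partial derivatives, the runs track the flow for *some* positive time. Indeed, let $t_1\le t$ be the supremum of the tracked times up to $t$. A diagonal choice gives indices $l'\ge l$ with $(l'-l)\tau\to t_1$, up to which tracking holds, and which approach the state of the flow at $t_1$. Restarting from $l'$ extends the tracking beyond $t_1$.

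So let $l$ approach $(w_*,C_*)$, where $J=J(w_*)$ has at most $\kappa$ elements. Take $I$ and $\psi$ as in Proposition 1, and put
$$D(w)=\mathcal L(w)-\mathcal L(w_I,\psi(w_I)).$$
The function $w_I\mapsto\mathcal L(w_I,\psi(w_I))$ has the $C^1$ gradient $-G_I(w_I,\psi(w_I))$, so $D$ is $C^2$ near $w_*$. By regularity, on a small closed ball $B\subseteq U$ centred at $w_*$ we have $|G_j|\ge1/A$ for all $j\in I$, and
$$\sqrt D\asymp\|w_J-\psi(w_I)\|\asymp\|G_J\|,\qquad\|\nabla_ID\|\le A\sqrt D,\qquad\nabla_JD=-G_J.$$
Write $\delta_k=\sqrt{D(w_k)}$.

*Step 1: $\delta_k$ can only grow slowly.* Consider at most $1/\tau$ steps after $l$, for as long as the iterates stay in $B$. Lemma 7 gives $\|d_{k,I}\|\le A\tau$. Since $G_j(w_k)\,d_{k,j}\ge0$ for every $j$, Taylor's theorem gives
$$\delta_{k+1}^2\le\delta_k^2+A\tau\delta_k+A\|d_k\|^2.$$
By concavity, $(\delta_k^2+Q+\tau)^{1/2}$ grows in a step by at most $A\tau+A\|d_k\|^2/\sqrt{Q+\tau}$. By Lemma 6, there is thus a constant $A_1$ such that, uniformly in $k\le k'$,
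$$\delta_{k'}\le\delta_k+A_1\tau(k'-k)+o(1).\tag{6}$$
As $\delta_l\to0$, it follows that $\|w_k-w_*\|\le A\tau(k-l)+o(1)$. Hence, for some constant $\theta>0$, the iterates stay in $B$ for $l\le k\le l+\theta/\tau$.

*Step 2: $\delta_k\to0$ uniformly on this range.* Suppose instead that, along a subsequence, $\delta_k$ reaches a constant $2c>0$. Put $\theta_1=c/(2A_1)$. By (6), the preceding $\theta_1/\tau$ indices lie after $l$ and have $\delta_k\ge c$. By the third bound of Lemma 6, one of them, say $k''$, has $\langle G(w_{k''}),d_{k''}\rangle\le A\tau$.

Pass to a subsequence along which $w_{k''}$ converges. Its limit has $G_j\ne0$ for some $j\in J$, and Lemma 7 gives a constant $A_2$ with
$$C_{k'',j}\le A_2.\tag{7}$$

Now fix $\xi\in(0,c/4)$, and let $k_1$ be the last index before $k''$ with $\delta_{k_1}\le\xi$. By (6), we have $(k''-k_1)\tau\ge(c-\xi)/A_1-o(1)$. Among the $\xi/(A_1\tau)$ indices after $k_1$, Lemma 6 provides one, say $k'$, with $\langle G(w_{k'}),d_{k'}\rangle=O(\tau)$. The constant here depends on $\xi$.

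Pass to a further subsequence along which $w_{k'}$ converges. By Lemma 7, the gains at $k'$ of the coordinates with nonzero limiting partial derivatives are bounded. We may therefore assume that the indices $k'$ approach a state, and that $(k''-k')\tau\to t'\ge\theta_1$. Let $\tilde w$ be the maximal sticky flow from that state.

The iterates from $k'$ to $k''$ lie in the compact set $K=\{w\in B:D(w)\ge\xi^2\}$. On a neighbourhood of $K$, every zero set $J(w)$ is a proper subset of $J$. By the induction hypothesis, $\tilde w$ is tracked for as long as it remains in this neighbourhood. So it cannot leave $K$ before time $t'$, and by Proposition 1 it cannot end at or before $t'$. It is thus defined and tracked slightly beyond $t'$.

In particular $G_j(\tilde w(t'))\ne0$. Because $\tilde w$ is sticky, $G_j(\tilde w(t))\neq0$ throughout $[0,t']$. Also, (6) gives $|G_j(\tilde w(t))|\le A(2\xi+A_1t)$. By (7) and Lemma 7,
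$$A_2\ge\int_0^{t'}|G_j(\tilde w(t))|^{-2\rho}dt\ge\frac1A\int_0^{\theta_1}(2\xi+A_1t)^{-2\rho}dt.$$
None of $A$, $A_1$, $A_2$, $\theta_1$ depends on $\xi$. Since $2\rho\ge1$, the right-hand side is unbounded as $\xi\to0$, a contradiction.

*Step 3: identification of the limit.* By Step 2, we have $w_{k,J}=\psi(w_{k,I})+o(1)$ uniformly. The interpolants of $w_{k,I}$ in the time $(k-l)\tau$ are uniformly Lipschitz. By the Arzelà-Ascoli theorem and Lemma 7, every subsequence has a further subsequence converging to a solution of the differential equation in Proposition 1. That solution is unique, so the runs track it for time $\theta$. □

By Lemma 7, the indices $k_0$ approach $w_0$ with zero gains. Lemma 8 therefore proves Theorem 2.

For the rest of this section, Assumption 2 is in force, and we analyze the sticky flow from $w_0$ with zero gains. We begin with a consequence of general position.

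**Lemma 9.** *There is a constant $A$ such that, for all probability vectors $q$ and all $v\in\mathbb R^p$,*
$$\|v\|^2\le A\operatorname{Var}_q(Zv)+A\Big(\sum\nolimits_j|(Z^\top q)_jv_j|\Big)^2.$$

*Proof.* By compactness, it suffices to show that the right-hand side is nonzero for $v\ne0$. Suppose it is zero, and let $S$ and $J$ be the supports of $q$ and $v$. Then $q_S^\top Z_{S,J}=0$. So $Zv$ has zero mean and zero variance under $q$, which means that $Z_{S,J}v_J=0$. A matrix of full rank cannot have nontrivial kernels on both sides. □

**Lemma 10.** *Every point is regular, and $\mathcal L(w(t))$ decreases strictly to $0$ as $t\to T_{\max}$.*

*Proof.* Let $q$ be the probability vector proportional to $-\ell'(Zw)$, so that $G$ is a positive multiple of $Z^\top q$. If $v\ne0$ is supported on $J(w)$, then $Zv\neq0$ by Lemma 9, and so $\langle v,Hv\rangle>0$.

On $\{\mathcal L\le\mathcal L(w_0)\}$ all margins are bounded below, so $\ell\asymp-\ell'\asymp\ell''$. By separability, $\|G\|\asymp\mathcal L$ there. In particular, the loss decreases strictly.

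For $\alpha>0$, these comparisons and Lemma 9 give (2) on the closed set $K=\{\alpha\le\mathcal L\le\mathcal L(w_0)\}$. If the flow stayed in $K$, it would exist for all time by Proposition 1. Its gains would be at least $t/A$, so we would have $\frac d{dt}\mathcal L\le-\sqrt t/A$, which is impossible. □

From now on, we consider positive times in the last phase at which $\mathcal L$ is sufficiently small. Let $I$ be the set of coordinates with nonzero partial derivatives in that phase, and define
$$v=w',\qquad q_i=\frac{\ell(\langle z_i,w\rangle)}{\mathcal L},\qquad m=\frac G{\mathcal L},\qquad\lambda=\sum_j|m_jv_j|=-\frac{\mathcal L'}{\mathcal L},\qquad\nu=(2\rho\lambda)^{-1/2}.$$
For both losses, $-\ell'$ and $\ell''$ equal $\ell\,(1+O(\ell))$. Differentiating $m$ and $q$, and applying Lemma 9, we obtain
$$\begin{aligned}m&=Z^\top q+O(\mathcal L),&\langle m',v\rangle&=-\operatorname{Var}_q(Zv)+O(\mathcal L\|v\|^2),\\ \|q'\|&\le\sqrt{\operatorname{Var}_q(Zv)}+A\mathcal L\|v\|,&\|v\|^2&\le A\operatorname{Var}_q(Zv)+A\lambda^2.\end{aligned}\tag{8}$$

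With $P=1+1/\rho$, the following nonnegative quantity measures how far the speeds are from the common value $\nu$:
$$R_1=\frac12\sum_{j\in I}|m_jv_j|\,\big(|v_j|^{-2}-\nu^{-2}\big)\big(|v_j|^{-P}-\nu^{-P}\big).$$
The next lemma controls it by a Lyapunov function.

**Lemma 11.** *We have $T_{\max}=\infty$ and $\lambda\asymp1$, and $R=\operatorname{Var}_q(Zv)+R_1$ is integrable at infinity.*

*Proof.* For $j\in I$, eq. (1) gives $C_j'/C_j=v_j^{-2}$. Since $(\log|G_j|)'=(\log|m_j|)'-\lambda$, it follows that
$$(\log|v_j|)'=\rho\,(\log|m_j|)'+f_j,\qquad\text{where }f_j=\tfrac12\big(|v_j|^{-2}-\nu^{-2}\big).$$
Put $W=\sum_{j\in I}|m_j||v_j|^{-1/\rho}$. As $m'_j=0$ for $j\notin I$,
$$\lambda'=(1+\rho)\langle m',v\rangle+\sum_{j\in I}|m_jv_j|f_j,\qquad\rho W'=-\sum_{j\in I}|m_jv_j|\,|v_j|^{-P}f_j.$$
Define
$$V=\rho W+\int_0^\lambda(2\rho x)^{P/2}dx.$$
Then
$$V'=\rho W'+\nu^{-P}\lambda'=(1+\rho)\nu^{-P}\langle m',v\rangle-R_1.$$

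By (8), we have $\langle m',v\rangle\le-\frac12\operatorname{Var}_q(Zv)+A\mathcal L\lambda^2$. Moreover $\nu^{-P}\lambda\le AV$ and $\mathcal L\lambda=-\mathcal L'$. Hence, for a suitable $A$,
$$\big(e^{A\mathcal L}V\big)'\le-\tfrac12\nu^{-P}\operatorname{Var}_q(Zv)-R_1.\tag{9}$$
So $V$ is bounded, and therefore so are $W$ and $\lambda$. The loss then cannot tend to $0$ in finite time, and Lemma 10 gives $T_{\max}=\infty$.

By separability and Hölder's inequality, $1/A\le\|m\|_1\le\lambda^{1/(1+\rho)}W^{\rho/(1+\rho)}$. Thus $\lambda$ is also bounded below, and integrating (9) completes the proof. □

Our final lemma identifies the limit direction.

**Lemma 12.** *The vector $q(t)$ converges to some $q^*$. Let $J=\{j:(Z^\top q^*)_j=0\}$ and $\gamma=\|Z^\top q^*\|_1$. Then $J\ne[p]$, $|J|\le n-1$, and problem (3) has a unique solution $u$, with value $\gamma$. Parts (ii) and (iii) of Theorem 3 hold with $q=q^*$, and $w(t)/t\to(2\rho\gamma)^{-1/3}u$.*

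*Proof.* By (8) and Lemma 11, we have $\int_t^{t+1}\|q'\|\to0$. So every limit point $q^*$ of $q(t)$ is a limit along some sequence of times at which $R\to0$. Consider any such sequence. Along it, $v/\nu$ is bounded by (8), and we let $u$ be any limit point of $v/\nu$.

Let $S$ be the support of $q^*$, define $J$ and $\gamma$ as in the statement, and put $s=\operatorname{sgn}G(w_0)$. Separability gives $\gamma>0$, so $J\ne[p]$. No partial derivative changes sign, so $s_j(Z^\top q^*)_j\ge0$ for all $j$. Every $j\notin J$ belongs to $I$, and $R_1\to0$ forces $u_j=s_j\in\{\pm1\}$. Since $\operatorname{Var}_{q^*}(Zu)=0$ and $\langle Z^\top q^*,u\rangle=\gamma$,
$$Z_{S,J}u_J+Z_{S,J^c}s_{J^c}=\gamma\mathbf 1.\tag{10}$$

By (10) and Assumption 2.(iii), we have $|S|\le|J|+1$. The vector $q^*_S$ lies in the left kernel of the full-rank matrix $Z_{S,J}$. Hence $|S|=|J|+1$, and $q^*$ is determined by the pair $(S,J)$. The set of limit points of $q(t)$ is therefore finite. It is also connected, so $q(t)\to q^*$.

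As $Z_{S,J}$ is injective, eq. (10) determines $u$. Also $1/(2\rho\nu^3)=\langle m,v/\nu\rangle\to\gamma$ along our sequence. Thus $v\to v^*:=(2\rho\gamma)^{-1/3}u$ along every sequence of times tending to infinity at which $R\to0$. Recall that $\|v\|^2\le A(1+R)$. It follows that, for each $\delta>0$, there is a constant $A_\delta$ such that $\|v-v^*\|\le\delta+A_\delta R$ at all large times. Since $R$ is integrable, $w(t)/t\to v^*$.

If $i\notin S$ and $i'\in S$, then eventually $q_i<q_{i'}$, so $\langle z_i,u\rangle\ge\langle z_{i'},u\rangle=\gamma$. Hence $u$ is feasible for (3) and has value $\gamma$. Any feasible $u'$ satisfies
$$\min_i\langle z_i,u'\rangle\le\langle Z^\top q^*,u'\rangle\le\gamma.$$
Equality throughout forces $u'=s$ outside $J$ and then (10) for $u'$, so $u'=u$. □

Lemma 12 implies that $\frac1t\log(1/\mathcal L(w(t)))\to(\gamma^2/2\rho)^{1/3}$. For $\alpha<\mathcal L(w_0)$, let $t_\alpha$ be the unique time at which the flow has loss $\alpha$. By Theorem 2 and Lemma 10, we have $\tau k(\alpha)\to t_\alpha$ and $w_{k(\alpha)}\to w(t_\alpha)$. Letting $\alpha\to0$ proves part (i), and with it Theorem 3.

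## 4 Examples

We now examine two settings. The first shows that the bias persists far beyond the time scale of Theorem 2, and the second shows its effect on generalization.

**Two points in the plane.** Fix $\eta$, and take the exponential loss, $w_0=0$, and
$$z_1=(2,\,2/K),\qquad z_2=(1,\,-1/K),\qquad K>3.$$
The vector $(1,0)$ has normalized margin $1$ in every $\ell_r$ norm. Theorem 3 instead gives $J=\{2\}$ and $u=(1,-K/3)$, which puts a large weight on the weak second feature.

**Theorem 13.** *For all $\rho\in(1/2,1)$ and $M\ge1$ there is a $K$ such that, for all sufficiently small $\varepsilon$,*
$$\frac{\min_i\langle z_i,w_k\rangle}{\|w_k\|_\infty}\le\frac1M\qquad\text{whenever }\varepsilon^{-1/2}\le k\le\varepsilon^{-M}.$$

The same bound then holds in every $\ell_r$ norm.

*Proof.* Write $w=(x,-Ky)$, $f=\langle z_2,w\rangle=x+y$, and $\beta=x-3y-\log2$. Then
$$G=e^{-f}\big(1+e^{-\beta},\ (e^{-\beta}-1)/K\big),\qquad f=(4x-\beta-\log2)/3.$$
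So $x$ always increases, and $y$ moves in the direction of the sign of $\beta$. Consequently $\beta$ increases when $\beta\le0$, and it increases by at most $d_{k,1}$ when $\beta>0$.

Put $c_1=(1-\rho)/20$ and $c=(2\rho-1)c_1/4$. Let $N$ be the first step at which $x\ge c\log(1/\tau)$, or $\beta\ge1$, or $N=\lfloor\tau^{-1}\log^2\tau\rfloor$. By induction and Lemma 6, the run up to $N$ has $\beta>-1$ and lies in $\{x\ge0,\ |\beta|\le2\}$, so it is short. Also $G_1\asymp e^{-4x/3}\ge\tau^{4c/3}/A$. Lemma 7 with $\sigma=\tau^{2c_1}$ gives, for $k_0\le k\le N$,
$$(d_{k,1}/\tau)^2\asymp e^{-8\rho x_k/3}C_{k_0,1}+\tau\sum_{i=k_0}^{k-1}e^{-8\rho(x_k-x_i)/3}.\tag{11}$$
Hence $d_{k,1}=\widetilde O(\tau)$. Moreover, in any $2/\tau$ consecutive steps after $k_0$, either $x$ gains at least $1$, or $d_{k,1}\ge\tau/A$ throughout the second half. Thus $x_k\ge k\tau/A-A$, and the run does not stop for the third reason.

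Suppose $\beta_N\ge1$. Let $l$ be the least index such that $\beta_k\ge\tau^{c_1}$ for all $l\le k\le N$. Then $l>k_0$ and $\beta_l\le2\tau^{c_1}$. On this range $|G_2|\ge\tau^{c_1+4c/3}/A\ge\sigma$, so Lemma 7 applies to the second coordinate. For $\widetilde\Omega(\tau^{c_1-1})$ steps after $l$ we have $\beta\le3\tau^{c_1}$, and so $|G_2|\le A\tau^{c_1}$. Therefore
$$C_{N-1,2}=\widetilde\Omega(\tau^{c_1(1-2\rho)})=\widetilde\Omega(\tau^{-4c}).$$
At step $N-1$ we have $\beta\ge1/2$, so $|G_2|\ge\tau^{4c/3}/A$ and $|d_{N-1,2}|=\widetilde\Omega(\tau^{1-2c/3})$. This dominates $d_{N-1,1}=\widetilde O(\tau)$, so $\beta_N<\beta_{N-1}$, a contradiction. We conclude that $x_N\ge c\log(1/\tau)$ and $y_N\ge(x_N-2)/3$.

We claim that $\beta_k>-1$ and $y_k\ge(x_N-2)/3$ for all $k\ge N$. Suppose this holds up to $k$. Then $f_k\ge x_N$, and all gradients so far are bounded by a constant. By (5), we have $\|d_k\|\le Ae^{-\rho f_k}=o(1)$. Now $\beta$ decreases only when it is positive, and $y$ decreases only when $y>(x-\log2)/3\ge(x_N-1)/3$. So the claim holds at $k+1$.

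For all $k\ge0$ we now have $f_k\ge-1$ and, by (5), $f_{k+1}-f_k\le Ae^{-\rho f_k}$. Hence $e^{\rho f_k}\le A(k+1)$. For small $\varepsilon$ we have $N\le\varepsilon^{-1/2}$, and throughout the stated range
$$f_k\le2M\log(1/\varepsilon),\qquad\|w_k\|_\infty\ge Ky_k\ge(Kc/10)\log(1/\varepsilon).$$
As $c$ depends only on $\rho$, we may take $K=20M^2/c$. □

The same data show that Theorem 2 fails below the threshold $1/2$.

**Proposition 14.** *Let $\rho<1/2$ and let $K$ be sufficiently large. Then $G_2(w_0)>0$, but within $O(1/\tau)$ steps $G_2(w_k)$ falls below a negative constant independent of $\varepsilon$.*

*Proof.* In this proof, the constants do not depend on $K$, and $\varepsilon$ is small in terms of $K$. Stop the run as before, with the threshold for $x$ replaced by $4$. Then $G_1\asymp1$ and $|G_2|\asymp|\beta|/K$. By (11), the run stops within $A/\tau$ steps, and $d_{k,1}\le A\tau$ for $k\ge k_0$.

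For the second coordinate, $b_{i+1}\ge(\beta_i^2+\beta_{i-1}^2)/(AK^2)$, where $\beta_{-1}=0$. So (4) and (5) give, for $k\ge1$,
$$d_{k,2}^2\le A\tau^3\sum_{i<k}\big(|\beta_i|+|\beta_{i-1}|\big)^{-2\rho}.$$
It follows that $\beta$ needs at least $1/(A\tau)$ steps to reach $-1/2$. From then on, $d_{k,1}\ge\tau/A$ by (11).

We claim that $\beta_{k+1}-\beta_k\ge d_{k,1}/2$ at every step. This is clear while $\beta\le0$. If it holds before step $k$, the displayed sum is at most $A/\tau$, because $2\rho<1$. Then $|d_{k,2}|\le A\tau$, and $\beta_{k+1}-\beta_k=d_{k,1}+3d_{k,2}/K\ge d_{k,1}/2$ for large $K$. Hence $\beta$ reaches $1$ before $x$ reaches $4$, and at that step $G_2\le-1/(AK)$. □

**An isotropic Gaussian mixture.** Fix $n\ge2$, $\rho\in[1/2,1)$, and either loss. Let the label $y$ be uniform on $\{\pm1\}$, and let $x\sim\mathcal N(y\mu,I_p)$ with $\mu=p^{-1/8}\mathbf 1$. We draw $n$ independent training points and an independent initialization $w_0\sim\mathcal N(0,I_p/p)$. For $p\ge n$, Assumption 2 holds almost surely.

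**Theorem 15.** *As $p\to\infty$, the test error of the AdaDelta classifier $u$ from Theorem 3 tends to $1/2$ in probability. The test errors of the Euclidean and the $\infty$-norm maximum margin classifiers tend to $0$ in probability.*

The Euclidean case is known (cf. Chatterji and Long, 2021), and we include its short proof for comparison.

*Proof.* The test error of a vector $u$ is the probability that a standard Gaussian exceeds $\langle\mu,u\rangle/\|u\|$. The columns of $Z$ are independent copies of $p^{-1/8}\mathbf 1+\xi$ with $\xi\sim\mathcal N(0,I_n)$, and the largest entry of $Z$ in absolute value is $O_{\mathbb P}(\sqrt{\log p})$.

Over a VC-subgraph class of functions with a square-integrable envelope, means of $p$ independent samples are uniformly within $O_{\mathbb P}(p^{-1/2})$ of their expectations (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). We apply this to the functions $\operatorname{sgn}(b+\langle a,\xi\rangle)$ and $\xi_i\operatorname{sgn}(b+\langle a,\xi\rangle)$. Writing $s(q)=\operatorname{sgn}(Z^\top q)$, we obtain, uniformly over probability vectors $q$,
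$$\frac{Zs(q)}p=\sqrt{\frac2\pi}\,\frac q{\|q\|}+o_{\mathbb P}(1),\qquad\langle\mathbf 1,s(q)\rangle\ge\frac{p^{7/8}}2,\tag{12}$$
the latter with probability tending to $1$. By Assumption 2.(ii), each $s(q)$ has fewer than $n$ zero components.

*AdaDelta.* Let $q^0$ be the probability vector proportional to $-\ell'(Zw_0)$, so that $\operatorname{sgn}G(w_0)=s(q^0)$. Since $ZZ^\top/p\to I_n$, the vector $Zw_0$ converges in distribution to $\mathcal N(0,I_n)$. So $q^0$ converges in distribution to a vector whose components are almost surely positive and distinct.

Let $q$ be as in Theorem 3.(iii). Then $s(q)$ and $s(q^0)$ differ in fewer than $2n$ places, and (12) gives $q/\|q\|-q^0/\|q^0\|\to0$ in probability. With probability tending to $1$, the vector $q$ therefore has full support, and so $\langle z_1-z_2,u\rangle=0$.

On the other hand, by (12), $|\langle z_1-z_2,s(q^0)\rangle|/p$ converges in distribution to a positive random variable. By Theorem 3.(ii), the vector $u-s(q^0)$ has fewer than $n$ nonzero components, and it must cancel this difference. Hence $\|u\|\ge p/\log p$ with probability tending to $1$, and then
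$$\frac{|\langle\mu,u\rangle|}{\|u\|}\le\frac{p^{-1/8}\big(p+\sqrt n\,\|u\|\big)}{\|u\|}\le p^{-1/8}(\log p+\sqrt n)\to0.$$

*Euclidean margin.* The optimal direction is a convex combination of the $z_i$. These satisfy $\langle\mu,z_i\rangle=(1+o_{\mathbb P}(1))p^{3/4}$ and $\|z_i\|=(1+o_{\mathbb P}(1))\sqrt p$. The relevant ratio is thus at least $(1-o_{\mathbb P}(1))p^{1/4}$.

*$\infty$-norm margin.* By linear programming duality, there is a probability vector $q$ such that any optimal $u'\in[-1,1]^p$ agrees with $s(q)$ wherever the latter is nonzero. By (12), we have $\langle\mu,u'\rangle\ge p^{3/4}/2-n$ with probability tending to $1$, while $\|u'\|\le\sqrt p$. □

## 5 Conclusion

Theorems 2 and 3 show that AdaDelta with a small stability term has an implicit regularization of its own. It keeps the signs of the first gradient and fits the data by a sparse unpenalized correction. The cause is the one-step lag between its two running averages, which produces the exponent $\rho$ in (4). The flow of Englert et al. (2024) is a different limit, in which this lag disappears.

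Our results have the following limitations. They concern full-batch training. For non-convex losses, Theorem 2 applies only while the flow remains regular, and the complete characterization in Theorem 3 is for linear predictors. In Theorems 3 and 15, the stability term tends to zero before the loss does and before the dimension grows. They do not describe the eventual limit for a fixed $\varepsilon$, nor do they say how pronounced the effect is at $\varepsilon=10^{-6}$. We have proved persistence over polynomially many steps only for the data of Theorem 13.

It remains open to continue the sticky flow past irregular points, as is needed for deep networks, and to determine the limit for $\rho<1/2$.
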